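\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\hat{\ell}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{A Reconstruction Algorithm for Compressive Sensing with\\ $(2+\eps)s$ Measurements and Quasi-Polynomial Noise Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At least $2s$ linear measurements are needed to determine every $s$-sparse signal in $\R^n$. Thresholding and $\ell_1$ minimisation need order $s\log(n/s)$ measurements, while Prony's method uses $2s$ but amplifies noise exponentially in $s$. For every $n$, $s$ and $0<\eps\le1/2$ we give a randomised construction of a matrix with at most $(2+\eps)s$ rows, together with a polynomial-time reconstruction algorithm. With probability at least $9/10$ over the matrix, the algorithm recovers all $s$-sparse signals under arbitrary noise, with amplification at most $2^{(\eps^{-1}\log(2n/s))^{C}}$ for an absolute constant $C$. In particular, $2s+o(s)$ measurements of polylogarithmic precision suffice at every sparsity level.

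The algorithm alternates update and pruning steps on a tree of local moments of the signal. The matrices are designed for this algorithm and $C$ is large, so the result is theoretical.
\end{abstract}

\section{Introduction}
Compressive sensing acquires a signal through a small number of linear measurements and relies on sparsity to reconstruct it. Three quantities decide how good a scheme is: the number of measurements, the running time of the reconstruction, and the sensitivity to noise.

More formally, let $x\in\R^n$ have at most $s$ non-zero components, and suppose that we observe
\[
y=\Phi x+e,\qquad \Phi\in\R^{m\times n},\quad \|\Phi\|\le1 .
\]
A decoder has \emph{noise amplification} $K$ if its output satisfies $\|x-\hat x\|\le K\|e\|$ for all such $x$ and all $e$. Thus $\log K$ measures how many bits of precision are lost. For $2s\le n$, no decoder can work unless $m\ge2s$. Conversely, $\ell_0$ minimisation succeeds on exact data whenever the restricted isometry constant satisfies $\delta_{2s}<1$ \cite{CT}, but it involves a search over supports.

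Linear programming \cite{CT,Donoho}, CoSaMP \cite{NT} and iterative hard thresholding (IHT) \cite{BD} are efficient and stable. Their guarantees need order $s\log(n/s)$ measurements, and for $\ell_1$ minimisation no choice of matrix avoids this \cite{FPRU}. Prony's method, or Reed--Solomon decoding over the reals, is efficient with $m=2s$ \cite{AT,HV}. On clustered supports, however, it loses order $s\log(n/s)$ bits in each measurement.

Pope \cite{Pope} sought all three properties at once. His Modified Frame Reconstruction (MFR) algorithm is IHT with a free step-length $\gamma$ and a free sparsity estimate. Lemma 8 and Corollary 9 of \cite{Pope} assert that it converges stably whenever $\delta_{2s}<1$, provided for instance that $3/4<\gamma(1-\delta_{2s})<1$. The assertion is false, because its proof overlooks the negative eigenvalues of $I-\gamma\Phi^{\mathsf T}\Phi$. For example, take $\Phi=\operatorname{diag}(\sqrt{3/2},\sqrt{1/2})$ and $x=(1,0)$. Then $\delta_2=1/2$, the prescribed range is $3/2<\gamma<2$, and each step multiplies the error by $1-3\gamma/2<-5/4$.

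The question behind the assertion remains: can an efficient algorithm work at the $\ell_0$ limit without an exponential loss of precision? We show that one can come arbitrarily close if the matrix is designed together with the algorithm. Put
\[
\Lambda=\eps^{-1}\log(2n/s).
\]
Theorem \ref{thm:main} gives a randomised construction with
\[
m\le(2+\eps)s,\qquad \log K\le\Lambda^{O(1)},
\]
and running time polynomial in $n$, $1/\eps$ and the precision. One matrix serves all signals, and there is no restriction on the ratio $s/n$. The constant $2$ is optimal. For fixed $\eps$ and large $n/s$, the value of $\log K$ is optimal up to a fixed power.

We call the method ``Moment Tree Reconstruction'', or MTR.

\subsection{Paper Overview}
Section \ref{sec:background} collects what we need about compressive sensing, Prony's method and linear recurrences. Section \ref{sec:alg} defines the matrix and the algorithm, and then states and proves the main theorem. Section \ref{sec:comparison} compares the result with earlier work and credits the ideas that we borrow.

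\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\|\cdot\|_\infty$ denotes the maximum norm or its operator norm. For a polynomial $q$, $\|q\|_1$ is the sum of the absolute values of its coefficients. A vector is $s$-sparse if it has at most $s$ non-zero components. The map $\Ht_s$ keeps $s$ components of largest magnitude, and $x^s=\Ht_s(x)$. The vector $u_Q$ equals $u$ on $Q$ and is zero elsewhere. Logarithms are to base $2$, sequences are indexed from $0$, and $0^0=1$. All constants implied by $O(\cdot)$ are absolute. Inputs to algorithms, including $\eps$, are rational.

\section{Background}\label{sec:background}

\subsection{Compressive Sensing}
The following elementary bounds apply to every decoder, efficient or not.

\begin{lem}\label{lem:limits}
Let $2s\le n$, $m<n$ and $\|\Phi\|\le1$. If some decoder has noise amplification $K$, then $\|v\|\le K\|\Phi v\|$ for all $2s$-sparse $v$. Moreover
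\[
m\ge2s\qquad\text{and}\qquad K^2\ge\max\Big\{\frac nm,\ \frac{2s}{m+1-2s}\Big\}.
\]
\end{lem}
\begin{proof}
Write $v=x-x'$ with $x,x'$ both $s$-sparse. On the input $\Phi(x+x')/2$, the output is within $K\|\Phi v\|/2$ of both vectors. This proves the first claim, and hence $m\ge2s$. Some column of $\Phi$ has squared norm at most $m/n$, so $K^2\ge n/m$. Finally, take a non-zero $(m+1)$-sparse $w\in\ker\Phi$ and put $v=\Ht_{2s}(w)$. Then $\|v\|\le K\|w-v\|$ and $2s\|w-v\|^2\le(m+1-2s)\|v\|^2$.
\end{proof}

The restricted isometry constant $\delta_t$ of a matrix $M$ is the least $\delta$ such that $\big|\|Mv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $t$-sparse $v$. Let $\Psi$ be an $m'\times n'$ matrix of independent random signs, with $m'\le n'$. If $m'\ge Ct\log(\mathrm en'/t)$ for a suitable absolute $C$, then with probability $1-2^{-\Omega(m')}$,
\begin{equation}\label{eq:rip}
\delta_{3t}\big(\Psi/\sqrt{m'}\big)\le1/4\qquad\text{and}\qquad\|\Psi\|=O(\sqrt{n'}).
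\end{equation}
See \cite{BDDW} and \cite[Theorem 4.4.5]{Vershynin}.

Assume \eqref{eq:rip}, and let $y=\Psi u+e$ with $u$ $t$-sparse. The MFR iteration with step-length $1/m'$ is
\begin{equation}\label{eq:iht}
u^{(0)}=0,\qquad u^{(j+1)}=\Ht_t\Big[u^{(j)}+\tfrac1{m'}\Psi^{\mathsf T}\big(y-\Psi u^{(j)}\big)\Big].
\end{equation}
The usual IHT argument \cite{BD,FR} applies. Restrict to the union of the supports of $u$, $u^{(j)}$ and $u^{(j+1)}$. There, thresholding at most doubles the distance to $u$, so
$\|u-u^{(j+1)}\|\le\frac12\|u-u^{(j)}\|+\sqrt{5/m'}\,\|e\|$. Hence
\begin{equation}\label{eq:ihtbound}
\|u-u^{(j)}\|\le2^{-j}\|u\|+5\|e\|/\sqrt{m'}.
\end{equation}

\subsection{Prony's Method}
We use Prony's method only on short sequences of moments, where its loss of precision is affordable. In the following version a known position (an \emph{erasure}) costs one moment, and an unknown position costs two.

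\begin{lem}\label{lem:prony}
Given $y\in\R^B$ and $F\subset\{1,\dots,Z\}$, one can compute a $B$-sparse $\hat u\in\R^Z$ with the following property, in time polynomial in $B$, $Z$ and the input length. Suppose that
\[
y_k=\sum_{i=1}^Z u_i\,i^k+e_k\quad(0\le k<B),\qquad |F|+2\,|\operatorname{supp}(u)\setminus F|\le B .
\]
Then $\|u-\hat u\|\le(2Z)^{O(B)}\|e\|$. If $F=\emptyset$, the output is $\lfloor B/2\rfloor$-sparse.
\end{lem}
\begin{proof}
If $|F|>B$, return zero. Otherwise put $t=\lfloor(B-|F|)/2\rfloor$ and $\Pi(z)=\prod_{i\in F}(z-i)$. For a polynomial $f=\sum_{k<B}f_kz^k$, write $Y(f)=\sum f_ky_k$. By linear programming, find a monic $q$ of degree $t$ with $\|q\|_1\le(Z+1)^t$ that minimises $\max_{k<t}|Y(z^k\Pi q)|$. Put
\[
S'=\{i\notin F:|q(i)|<2^{-t}\}.
\]
Each element of $S'$ is at distance less than $1/2$ from a root of $q$, so $|S'|\le t$. Return the vector supported on $F\cup S'$ whose first $|F\cup S'|$ moments agree with $y$.

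Let $S=\operatorname{supp}(u)\setminus F$. The polynomial $z^{t-|S|}\prod_{i\in S}(z-i)$ is feasible, with objective at most $(Z+1)^B\|e\|$. Therefore
\[
\Big|\sum_{i\in S}u_i\Pi(i)q(i)\,i^k\Big|\le2(Z+1)^B\|e\|\qquad(k<t).
\]
A Lagrange basis polynomial on at most $B$ distinct nodes from $\{1,\dots,Z\}$ has coefficient norm at most $(Z+1)^B$. Also $|\Pi(i)|\ge1$ for $i\notin F$. It follows that $|u_i|\le2^{t+1}(Z+1)^{2B}\|e\|$ outside $F\cup S'$. Treat these components as noise, and apply the Lagrange bound again on $F\cup S'$.
\end{proof}

\subsection{Linear Recurrences}
Extrapolating moments is more stable than locating the nodes, because it does not depend on their separation. Fix an integer $b\ge2$. We say that $\mu\in\R^b$ \emph{has order $a$} if there is a monic polynomial $q$ of degree $a$ such that
\[
\|q\|_1\le3^a,\qquad \sum_{j=0}^a q_j\mu_{k+j}=0\quad(0\le k<b-a).
\]
The order is not required to be minimal. Order $a$ implies order $a+1$, every sequence has order $b$, and only the zero sequence has order $0$. Multiplying polynomials shows that a difference of sequences of orders $a$ and $a'$ has order $a+a'$. If $\mu_k=\sum_{i=1}^a x_i\alpha_i^k$ with all $\alpha_i\in[0,2]$, then $\mu$ has order $a$.

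\begin{lem}\label{lem:rec}
Let $0\le a\le b$ and $d=\min(2a,b)$.
\begin{enumerate}
\item[(a)] If $\mu$ has order $a$ and its first $a$ entries have magnitude at most $\eta$, then $\|\mu\|_\infty\le3^{b^2}\eta$.
\item[(b)] There is a polynomial-time procedure \textsc{Fit} which, given $a$, $\eta$ and $\tilde\mu_0,\dots,\tilde\mu_{d-1}$, either fails or returns a sequence $\mu'$ of order $a$. If the data are within $\eta$ of the first $d$ entries of some $\mu$ of order $a$, then it does not fail, and $\|\mu-\mu'\|_\infty\le3^{4b^2}\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that a sequence of length at most $b$ has its first $a$ entries bounded by $\eta$, and satisfies a recurrence as above with residuals bounded by $\eta$. Each new entry is at most $3^a$ times the maximum of $\eta$ and the earlier magnitudes. All entries are therefore at most $3^{b^2}\eta$. This includes (a).

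For (b), use linear programming to find a monic $q$ of degree $a$ with $\|q\|_1\le3^a$ and $|\sum_jq_j\tilde\mu_{k+j}|\le3^a\eta$ for $k<d-a$. Fail if there is none. Otherwise generate $\mu'$ by this recurrence from $\tilde\mu_0,\dots,\tilde\mu_{a-1}$.

Under the hypothesis, the polynomial of $\mu$ is feasible. The first paragraph, applied to $\tilde\mu-\mu'$, gives $|\mu_k-\mu'_k|\le(1+3^{b^2+b})\eta$ for $k<d$. Since $\mu-\mu'$ has order $d$, part (a) finishes the proof.
\end{proof}

\section{Reconstruction Algorithm}\label{sec:alg}
For one fixed support of size $s$, about $2s$ measurements are easy to arrange: hash the coordinates into buckets and apply Prony's method in each. This fails for the family of all supports, which is so large that some member overloads the buckets.

We therefore first apply a linear map $E$. From an approximation to $Ex$ we will be able to predict most of its coordinates far more accurately. The remaining coordinates cost about $2s$ moments in total. They also form a pattern from a family that is small enough for one hash function to balance all its members.

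\subsection{The Measurement Matrix}\label{sec:matrix}
\paragraph{Parameters.} Choose an integer $b$ between $C_0\Lambda^7$ and $2C_0\Lambda^7$, and put $L=\lceil\log(nb/s)\rceil$. Then $L=O(\Lambda\log C_0)$. For any prescribed constant $C_1$, a large enough absolute constant $C_0$ therefore gives
\begin{equation}\label{eq:b}
b\ge C_1L^3/\eps^4 .
\end{equation}
The case $s<b$ will be handled directly by Lemma \ref{lem:prony}, so assume $s\ge b$.

Pad the signal with zeros to length $N=2^L\lceil n/2^L\rceil$. Make its coordinates the leaves of complete binary trees of depth $L$. There are at most $2s/b$ trees, and
\begin{equation}\label{eq:sizes}
N\le3n,\qquad bN\le3\cdot2^Ls,\qquad L/\eps\le b\le2^L .
\end{equation}
Roots have depth $0$, and the children of a node $v$ are $v0$ and $v1$. The \emph{load} $\ell_v$ is the number of non-zero components of $x$ below $v$.

\paragraph{Merging moments.} Let $W$ be the $2b\times2b$ integer matrix
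\[
W_{k,(c,j)}=\binom kj c^{\,k-j},\qquad 0\le k<2b,\quad c\in\{0,1\},\quad0\le j<b,
\]
where the entry is zero if $j>k$. For $0\le d_0,d_1\le b$, call $I=\{(c,j):j<d_c\}$ a \emph{head}. Let $W[I]$ be the square submatrix with columns $I$ and rows $k<d_0+d_1$.

This submatrix is invertible, since a polynomial of degree below $d_0+d_1$ that vanishes to order $d_0$ at $0$ and to order $d_1$ at $1$ is zero. Its entries are integers of size at most $4^b$. By Cramer's rule we can fix an integer $\beta=2^{O(b^2)}$ that bounds $3^{4b^2}$, $\|W\|_\infty$ and every $\|W[I]^{-1}\|_\infty$. Put
\[
\rho=\frac1{8\beta^3},\qquad\Gamma=\rho^{-b-1}=2^{O(b^3)}.
\]
For $\mu_0,\mu_1\in\R^b$ define
\[
J(\mu_0,\mu_1)=Ww\in\R^{2b},\qquad\text{where } w_{(c,j)}=\rho^j\mu_{c,j}.
\]

Attach the sequence $\mu_i=(x_i,0,\dots,0)\in\R^b$ to the leaf $i$. At an internal node $v$, put
\[
\lambda_v=J(\mu_{v0},\mu_{v1}),\qquad \mu_v=(\lambda_{v,0},\dots,\lambda_{v,b-1}).
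\]
By the binomial theorem, $\mu_{v,k}=\sum_i x_i\alpha_{v,i}^k$, where the sum is over the leaves below $v$. Here $\alpha_{i,i}=0$, and $\alpha_{v,i}=c+\rho\,\alpha_{vc,i}$ when $i$ is below $vc$. All these numbers lie in $[0,2]$, so
\begin{equation}\label{eq:order}
\mu_v\text{ has order }\ell_v .
\end{equation}

\paragraph{The map $E$.} Fix a rational $0<\theta\le1/\Gamma$. For an internal node $v$ of depth $j$, define
\[
(Ex)_{v,k}=\theta^{2bj+k}\lambda_{v,k}\qquad\text{for }b\le k<2b .
\]
For a root we also include $0\le k<b$. Thus $Ex\in\R^{bN}$ consists of $N$ \emph{strings} of length $b$: one for each internal node and one more for each root.

A pair $F\subset Q$ of sets of these coordinates is \emph{admissible} if
\begin{enumerate}
\item[(i)] both sets meet every string in an initial segment, possibly empty;
\item[(ii)] $Q$ meets at most $7Ls/b$ strings;
\item[(iii)] $|F|+2|Q\setminus F|\le(2+\eps/10)s$.
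\end{enumerate}

\paragraph{The map $A$.} With a small absolute constant $c_2$ and a large absolute constant $C_3$, put
\[
\xi=\frac{c_2\eps}{L},\qquad B=\Big\lceil\frac{C_3}{\eps^2\xi}\Big\rceil,\qquad P=\Big\lfloor\frac{(2+\eps/2)s}{B}\Big\rfloor,\qquad Z=\Big\lceil\frac{100\,bN}{\xi s}\Big(1+\frac{bN}{P}\Big)\Big\rceil .
\]
The constant $C_1$ is chosen after $c_2$ and $C_3$. By \eqref{eq:b} and \eqref{eq:sizes}, we have $B\le\eps b/10$ and $Z=2^{O(L)}$.

Assign the $bN$ coordinates independently and uniformly to $P$ buckets. A bucket is \emph{oversized} if it receives more than $Z$ coordinates. In every other bucket, number the coordinates $1,2,\dots$ and measure the $B$ moments of Lemma \ref{lem:prony}. Then append the $m'=\lfloor\eps s/2\rfloor$ rows of $\Psi/\lceil\sqrt{m'}\,\rceil$, where $\Psi$ is an $m'\times bN$ matrix of random signs.

The resulting matrix $A$ has at most $(2+\eps)s$ rows, and it does not depend on $\theta$. Our measurement matrix is
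\[
\Phi=AE/\kappa ,
\]
where $\theta$ and the normalising factor $\kappa$ are fixed in \eqref{eq:theta} below.

\subsection{MTR -- Moment Tree Reconstruction Algorithm}
The algorithm keeps an estimate $z^{(j)}$ of $Ex$ and an error radius $r_j$. Like MFR, it repeats two steps.
\begin{enumerate}
\item \textbf{Pruning.} Explain the estimate by short recurrences, working from the leaves upwards. This gives a prediction $p$, and a set $F$ of coordinates on which the prediction is not trusted.
\item \textbf{Update.} Decode the residual $\kappa y-Ap$ with $F$ as the erasures, and add the result to $p$.
\end{enumerate}
The two procedures, and the left inverse $D$ of $E$, are specified in the proofs of Propositions \ref{prop:prune} and \ref{prop:update}.

\begin{algorithm}
\caption{Moment Tree Reconstruction}\label{alg:mtr}
\textbf{Input:} the matrices $A$ and $E$, the observations $y$, a positive bound $X\ge\|x\|$, an iteration count $k$.\\
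\textbf{Output:} an $s$-sparse vector $\hat x\in\R^n$.
\begin{algorithmic}[1]
\State $z^{(0)}\gets0$, \ $r_0\gets\kappa X$
\For{$j=0,\dots,k-1$}
\State $(p,F)\gets\textsc{Prune}(z^{(j)},r_j)$
\State $z^{(j+1)}\gets p+\textsc{Update}(\kappa y-Ap,F)$, rounded with Euclidean error at most $r_j/8$
\State $r_{j+1}\gets r_j/2$; leave the loop if $\|z^{(j+1)}\|>2r_0$
\EndFor
\State \Return the computed candidate $x^{(j)}=\Ht_s(Dz^{(j)})$ with the least residual $\|y-\Phi x^{(j)}\|$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Performance}
We state the main theorem, followed by the two propositions on which it rests.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le s\le n$ and $0<\eps\le1/2$, and put
\[
K=2^{(\eps^{-1}\log(2n/s))^C}.
\]
A randomised polynomial-time construction gives a rational matrix $\Phi$ with $n$ columns and at most $(2+\eps)s$ rows. With probability at least $9/10$, it satisfies both of the following.
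\begin{enumerate}
\item[(a)] $\|\Phi\|\le1$, and $\|\Phi v\|\ge\|v\|/K$ for every $2s$-sparse $v$.
\item[(b)] For all $x\in\R^n$ and all $e$, a deterministic algorithm which is given $y=\Phi x+e$, a positive bound $X\ge\|x\|$ and an integer $k\ge0$ returns an $s$-sparse $\hat x$ with
\[
\|x-\hat x\|\le K\big(2^{-k}X+\|e\|+\|x-x^s\|\big).
\]
Its running time is polynomial in $n$, $1/\eps$, $k$ and the bit length of the input.
\end{enumerate}
\end{thm}

The algorithm does not need to know the noise level. The probability refers only to the choice of $\Phi$, so the signal and the noise may depend on $\Phi$.

\begin{prop}\label{prop:prune}
We have $\|E\|\le2^{O(b+L)}$, and $E$ has a left inverse $D$ with $\|D\|\le2^L\theta^{-2bL}$. There is a polynomial-time procedure $\textsc{Prune}(\tilde z,r)$ which returns a vector $p$ and a set $F$ with the following property. If $x$ is $s$-sparse and $\|\tilde z-Ex\|\le r$, then there is a set $Q$ such that $(F,Q)$ is admissible and
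\[
\|Ex-p\|\le2^{O(L)}r,\qquad \|(Ex-p)_{Q^c}\|\le2^{O(L)}\,\Gamma^2\theta\,r .
\]
\end{prop}

\begin{prop}\label{prop:update}
There is an integer $K_A=2^{O(BL)}$ such that the following holds with probability at least $9/10$. We have $\|A\|\le K_A$. Moreover, let $(F,Q)$ be any admissible pair, let $u$ be supported on $Q$ with $\|u\|\le U$, and let $\|f-Au\|\le\eta$ with $\eta>0$. Then a polynomial-time procedure \textsc{Update}, given $f$, $F$, $U$ and $\eta$ but not $Q$, returns $\hat u$ with $\|u-\hat u\|\le K_A\eta$.
\end{prop}

Neither $\Gamma$ nor $K_A$ depends on $\theta$. This is what allows us to make the gain in the pruning step exceed the loss in the update step.

To prove Proposition \ref{prop:prune} we need a lemma about a single node.

\begin{lem}\label{lem:node}
Let $\lambda=J(\mu_0,\mu_1)$.
\begin{enumerate}
\item[(a)] $J$ is invertible and $\|J^{-1}\|_\infty\le\Gamma$.
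\item[(b)] Suppose that $\mu_c$ has order $d_c\le b$ for $c=0,1$. If the first $d_0+d_1$ entries of $\lambda$ have magnitude at most $\eta$, then $\|\lambda\|_\infty\le\Gamma\eta$.
\item[(c)] Let $0\le a_0,a_1\le b$ and $d_c=\min(2a_c,b)$. There is a polynomial-time procedure \textsc{Solve} whose input is $a_0$, $a_1$, $\eta>0$ and $\tilde\lambda\in\R^{d_0+d_1}$. It either fails or returns $\lambda'=J(\mu'_0,\mu'_1)$ with $\mu'_c$ of order $a_c$. If each $\mu_c$ has order $a_c$ and $|\tilde\lambda_k-\lambda_k|\le\eta$ for $k<d_0+d_1$, then it does not fail, and $\|\lambda-\lambda'\|_\infty\le\Gamma\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\|J^{-1}\|_\infty\le\beta\rho^{-b}$. For the other parts, let $w_{(c,j)}=\rho^j\mu_{c,j}$, and let $I$ be the head defined by $d_0,d_1$.

In (b), the first $d_c$ entries of $\mu_c$ are at most $\rho^{-(d_c-1)}\|w_I\|_\infty$. The later entries carry weights at most $\rho^{d_c}$. Lemma \ref{lem:rec}(a) thus gives $\|w_{I^c}\|_\infty\le\beta\rho\|w_I\|_\infty$. The first $d_0+d_1$ equations of $\lambda=Ww$ now give
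\[
\|w_I\|_\infty\le\beta\big(\eta+\beta\|w_{I^c}\|_\infty\big)\le\beta\eta+\tfrac18\|w_I\|_\infty .
\]
Hence $\|w\|_\infty\le2\beta\eta$ and $\|\lambda\|_\infty\le2\beta^2\eta\le\Gamma\eta$.

In (c), we maintain an estimate of $w_I$ and a bound $\sigma$ on its error in the maximum norm. Start with the zero estimate and $\sigma=2\beta(\|\tilde\lambda\|_\infty+\eta)$, which is valid by the proof of (b). While $\sigma>8\beta\eta$, do the following.
\begin{enumerate}
\item Remove the weights $\rho^j$ from the estimate, and apply \textsc{Fit} to each child $c$ with tolerance $\sigma\rho^{-(d_c-1)}$. After the weights are restored, the fitted sequences approximate $w_{I^c}$ within $\beta\rho\sigma$.
\item Substitute this approximation into the first $d_0+d_1$ equations, with $\tilde\lambda$ in place of $\lambda$, and solve for $w_I$. The new error is at most $\beta\eta+\beta^3\rho\sigma\le\sigma/4$.
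\item Round the result within $\sigma/4$, and halve $\sigma$.
\end{enumerate}
When the loop ends, apply \textsc{Fit} once more to obtain $\mu'_0,\mu'_1$. Their errors are at most $\beta\sigma\rho^{-b}$, so $\|\lambda-\lambda'\|_\infty\le8\beta^3\rho^{-b}\eta=\Gamma\eta$.

On arbitrary data we perform the same steps, and fail if any call to \textsc{Fit} fails. Any output then has the required orders.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prune}]
Every entry of $\lambda_v$ is at most $2\cdot4^b$ times the $\ell_1$ norm of $x$ on the tree containing $v$. Since $E$ acts on each tree separately, $\|E\|\le2^{O(b+L)}$.

\emph{Step 1: estimates at the nodes.} Consider a tree on which every coordinate of $\tilde z-Ex$ has magnitude at most $\tau$. When working at a node of depth $j$, write
\[
\tau_k=\tau\,\theta^{-2bj-k}\qquad(k\in\mathbb Z).
\]
This increases with $k$. Going down from the root, we form estimates $\tilde\lambda_v$ with
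\begin{equation}\label{eq:est}
|\tilde\lambda_{v,k}-\lambda_{v,k}|\le\tau_k\qquad(0\le k<2b).
\end{equation}
The entries stored in $\tilde z$ are simply divided by their weights. The first $b$ entries at a non-root node of depth $j$ are obtained by applying $J^{-1}$ to the estimate at its parent. By Lemma \ref{lem:node}(a), their error is at most
\[
\Gamma\tau\,\theta^{-2b(j-1)-(2b-1)}=\Gamma\theta\,\tau_0\le\tau_0 .
\]
Continuing to the leaves gives every $x_i$ within $\tau\theta^{-2bL}$. This linear procedure, followed by removal of the padding, defines $D$. Taking $\tau=0$ shows that $DE$ is the identity. Taking $x=0$ gives the bound on $\|D\|$, one tree at a time.

\emph{Step 2: the procedure.} Choose a power of two $\tau$ such that $\tau^2$ is between $20b2^Lr^2/(\eps s)$ and four times this number. By \eqref{eq:sizes},
\begin{equation}\label{eq:tau}
\tau\sqrt{bN}\le2^{O(L)}r .
\end{equation}
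On each tree we compute the $\tilde\lambda_v$. Then we compute load estimates $\lh_v$ from the leaves upwards, starting with $\lh_v=0$ at every leaf. Write $g_v=\min(2\lh_v,b)$.

At an internal node $v$, try every pair of integers $(t_0,t_1)$ with $0\le t_c\le b-g_{vc}$. For such a pair put
\[
a_c=\begin{cases}\lh_{vc}+t_c&\text{if }t_c<b-g_{vc},\\ b&\text{if }t_c=b-g_{vc},\end{cases}
\qquad t=t_0+t_1,\qquad G=g_{v0}+g_{v1}+2t .
\]
In both cases $a_c\le b$ and $d_c=\min(2a_c,b)\le g_{vc}+2t_c$. Thus $d_0+d_1\le G$. Run \textsc{Solve} with orders $a_0,a_1$ on the first $d_0+d_1$ entries of $\tilde\lambda_v$, with $\eta=\tau_{G-1}$. Accept the pair if \textsc{Solve} returns a $\lambda'$ such that
\begin{equation}\label{eq:accept}
|\lambda'_k-\tilde\lambda_{v,k}|\le2\Gamma\,\tau_{\max(k,G-1)}\qquad(0\le k<2b).
\end{equation}
Select an accepted pair with the least $t$, and denote its data by $t_v$, $G_v$, $\lambda'_v$. Set
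\[
\lh_v=\lh_{v0}+\lh_{v1}+t_v .
\]
For each stored coordinate $(v,k)$, put $p_{v,k}=\theta^{2bj+k}\lambda'_{v,k}$, and put the coordinate in $F$ if $k<G_v$. If some node has no accepted pair, use $p=\tilde z$ and no erasures on that whole tree. Finally, clip every coordinate of $p$ to within $\tau$ of the corresponding coordinate of $\tilde z$.

The clipping and \eqref{eq:tau} give $\|Ex-p\|\le2^{O(L)}r$. Call a tree \emph{good} if all coordinates of $\tilde z-Ex$ on it have magnitude at most $\tau$, and \emph{bad} otherwise. On a good tree, \eqref{eq:est} holds and clipping cannot increase any error. Steps 3--5 concern a good tree.

\emph{Step 3: the loads are never overestimated.} We prove by induction that some pair is accepted at every internal node and that $\lh_v\le\ell_v$. Write
\[
h_v=\min(\ell_v+\lh_v,b).
\]
Assume that $\lh_{vc}\le\ell_{vc}$ for both children, and consider the pair $t_c^*=h_{vc}-g_{vc}$. It satisfies
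\[
0\le t_c^*\le b-g_{vc},\qquad t_c^*\le\ell_{vc}-\lh_{vc}.
\]
If $h_{vc}<b$, this pair gives $a_c=\ell_{vc}$. If $h_{vc}=b$, it gives $a_c=b$. In either case $\mu_{vc}$ has order $a_c$, by \eqref{eq:order}. Lemma \ref{lem:node}(c) and \eqref{eq:est} show that the pair is accepted. Hence $t_v\le t_0^*+t_1^*$, which gives $\lh_v\le\ell_v$. It also gives
\begin{equation}\label{eq:GH}
G_v\le H_v:=h_{v0}+h_{v1}+t_v .
\end{equation}

\emph{Step 4: the prediction is accurate for $k\ge H_v$.} For the selected pair, $\mu_{vc}-\mu'_c$ has order $\min(\ell_{vc}+a_c,b)$. This is at most $h_{vc}+t_c$. The inequality is immediate when $a_c=\lh_{vc}+t_c$, and in the other case $b=g_{vc}+t_c\le h_{vc}+t_c$. The two orders therefore sum to at most $H_v$.

By \eqref{eq:est}, \eqref{eq:accept} and \eqref{eq:GH}, the entries of $\lambda_v-\lambda'_v$ with $k<H_v$ have magnitude at most $3\Gamma\tau_{H_v-1}$. Lemma \ref{lem:node}(b) gives $\|\lambda_v-\lambda'_v\|_\infty\le3\Gamma^2\tau_{H_v-1}$. Multiplying by the weights, we obtain
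\begin{equation}\label{eq:tail}
|(Ex-p)_{v,k}|\le3\Gamma^2\theta\,\tau\qquad\text{for }k\ge H_v .
\end{equation}
On this tree, let $Q$ consist of the stored coordinates with $k<H_v$. It contains $F$ by \eqref{eq:GH}.

\emph{Step 5: the cost is at most twice the load.} Define $\psi_v=2h_v-g_v$. At a leaf, $\psi_v=2\ell_v$. At an internal node, the definitions give
\[
\min(G_v,b)=g_v,\qquad\min(H_v,b)=h_v,\qquad 2H_v-G_v=\psi_{v0}+\psi_{v1}.
\]
A non-root node stores only coordinates with $k\ge b$. Its contribution to $|F|+2|Q\setminus F|$ is thus at most
\[
(G_v-b)_++2\big[(H_v-b)_+-(G_v-b)_+\big]=2(H_v-h_v)-(G_v-g_v)=\psi_{v0}+\psi_{v1}-\psi_v .
\]
The root contributes at most $2H_v-G_v=\psi_{v0}+\psi_{v1}$. These bounds telescope to the sum of $\psi$ over the leaves, which is twice the load of the tree.

\emph{Step 6: admissibility.} Add all coordinates of the bad trees to $Q$. There are at most $r^2/\tau^2$ bad trees, each with $b2^L$ coordinates, so this adds at most $\eps s/20$ coordinates. Together with Step 5, this proves (iii). Condition (i) holds by construction.

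If $Q$ meets the string of a non-root node of a good tree, then $H_v>b$. So $h_v=b$, and $\ell_v\ge b/2$ by Step 3. There are at most $2s/b$ such nodes at each depth. The roots have at most $4s/b$ strings, and the bad trees have at most $s/b$. The total is at most $(2L+5)s/b$, which proves (ii).

The bound on $(Ex-p)_{Q^c}$ follows from \eqref{eq:tau} and \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:update}]
We first check three properties of the random choices.

\emph{Oversized buckets.} The bucket containing a given coordinate has expected size at most $1+bN/P$. Apply Markov's inequality twice. With probability at least $99/100$, the oversized buckets contain at most $\xi s$ coordinates in total.

\emph{Overloaded buckets.} Put $\nu=7Ls/b$. By (i), (ii) and \eqref{eq:sizes}, the number of admissible pairs is at most
\[
\big(\mathrm e\max(1,N/\nu)\big)^\nu(b+1)^{2\nu}=2^{O(L^2s/b)}.
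\]
Fix such a pair. Give weight $1$ to each element of $F$ and weight $2$ to each element of $Q\setminus F$. Since $B\le\eps s/10$, we have $PB\ge(2+2\eps/5)s$. By (iii), the expected weight of a bucket is at most $(1-\eps/8)B$.

For a set $S$ of buckets, put $T=\max(B|S|,\xi s)$. The weight in $S$ is a sum of independent variables in $[0,2]$, with mean at most $(1-\eps/8)T$. By Chernoff's inequality, it exceeds $T$ with probability at most $\exp(-\eps^2\xi s/500)$.

Take a union bound over the $2^P$ sets $S$ and all admissible pairs. We have
\[
P\le\frac{3\eps^2\xi s}{C_3},\qquad \frac{L^2s}{b}\le\frac{\eps^2\xi s}{c_2C_1},\qquad \eps^2\xi s\ge c_2C_1 .
\]
For large $C_3$ and $C_1$, the total failure probability is therefore at most $1/100$.

Outside this failure event, fix any admissible pair. Let $S$ be the set of its \emph{overloaded} buckets, meaning those of weight greater than $B$. If $S$ is non-empty, its weight exceeds $B|S|$ but not $T$. Thus its weight and $B|S|$ are both at most $\xi s$.

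\emph{The sign matrix.} Put $t=\lfloor3\xi s\rfloor$. By \eqref{eq:sizes},
\[
t\log(\mathrm e\,bN/t)=O\big(c_2\log(1/c_2)\big)\,\eps s .
\]
For small $c_2$ and large $C_1$, property \eqref{eq:rip} therefore holds with probability at least $99/100$.

Assume that all three properties hold. The bucket rows form a block-diagonal matrix of norm $(2Z)^{O(B)}$. The scaled sign rows have norm $O(\sqrt{bN/m'})=2^{O(L)}$. Hence $\|A\|\le2^{O(BL)}$.

The procedure first applies Lemma \ref{lem:prony} in every bucket that is not oversized, with the erasures given by $F$. It outputs zero on the oversized buckets. Call the result $u'$. Write
\[
u-u'=u^{\rm bad}+u^{\rm good},
\]
where $u^{\rm bad}$ is the part on the oversized and overloaded buckets. Summing squared errors over the other buckets gives $\|u^{\rm good}\|\le2^{O(BL)}\eta$.

The oversized buckets have at most $\xi s$ coordinates. On the overloaded buckets, $u$ has at most $\xi s$ non-zero components and $u'$ has at most $B|S|\le\xi s$. Thus $u^{\rm bad}$ is $t$-sparse.

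Take the sign rows of $f-Au'$ and undo their scaling. This gives $\Psi u^{\rm bad}$ with an error of norm at most $2^{O(BL)}\sqrt{m'}\,\eta$. Run \eqref{eq:iht} on these data until $2^{-j}(U+\|u'\|)\le\eta$, and add the result to $u'$. By \eqref{eq:ihtbound}, the total error is at most $2^{O(BL)}\eta$.
\end{proof}

We can now combine the two steps.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Once $\|\Phi\|\le1$ is known, it suffices to prove (b) for $s$-sparse $x$. For general $x$, we regard $\Phi(x-x^s)$ as additional noise.

If $s<b$, take the matrix of Lemma \ref{lem:prony} with $B=2s$ and $Z=n$, divided by $(2n)^{2s+1}$ so that its norm is at most one. Decode with $F=\emptyset$. The amplification is $(2n)^{O(s)}\le2^{O(bL)}$, since $n\le nb/s\le2^L$. This proves (b), and (a) follows by the midpoint argument in Lemma \ref{lem:limits}.

Now let $s\ge b$, and assume the conclusion of Proposition \ref{prop:update}. With a large absolute integer $C_4$, put
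\begin{equation}\label{eq:theta}
\theta=\frac{1}{2^{C_4L}\,\Gamma^2K_A^2},\qquad\kappa=2^{C_4(b+L)}K_A .
\end{equation}
Then $\|E\|\le\kappa$ and $\|\Phi\|\le1$. The last bound of Proposition \ref{prop:prune} becomes at most $r/(8K_A^2)$. In iteration $j$, we call \textsc{Update} with $U=2^{C_4L}r_j$ and $\eta=r_j/(4K_A)$.

\emph{One iteration.} Let $x$ be $s$-sparse and let $\|e\|\le\zeta$. Suppose that
\[
\|z^{(j)}-Ex\|\le r_j\qquad\text{and}\qquad r_j\ge8K_A\kappa\zeta .
\]
Let $Q$ be given by Proposition \ref{prop:prune}, and put $u=(Ex-p)_Q$. Then
\[
\kappa y-Ap=Au+A(Ex-p)_{Q^c}+\kappa e .
\]
Each of the last two terms has norm at most $r_j/(8K_A)$. Proposition \ref{prop:update} gives $\|u-\hat u\|\le r_j/4$. Adding the error outside $Q$ and the rounding error, we get
\[
\|z^{(j+1)}-Ex\|\le\frac{r_j}4+\frac{r_j}8+\frac{r_j}8=r_{j+1}.
\]
In particular $\|z^{(j+1)}\|\le2r_0$, so the loop is not left early.

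\emph{A good candidate.} Initially $\|z^{(0)}-Ex\|\le r_0$. Let $j^*$ be the first index $j\le k$ with $r_j<8K_A\kappa\zeta$, or $k$ if there is none. By induction, $\|z^{(j^*)}-Ex\|\le r_k+8K_A\kappa\zeta$. Thresholding at most doubles the distance to an $s$-sparse vector. Hence
\begin{equation}\label{eq:cand}
\|x-x^{(j^*)}\|\le K_0\big(2^{-k}X+\zeta\big),\qquad K_0=16K_A\kappa\,2^L\theta^{-2bL}.
\end{equation}

\emph{Part (a).} Let $x,x'$ be $s$-sparse, and let $X$ bound both norms. Put $y=\Phi x$ and $\zeta=\|\Phi(x-x')\|$. The input $y$ is consistent with both signals at noise level $\zeta$, and the index $j^*$ is the same for both. So \eqref{eq:cand} holds for both with the same candidate. Letting $k\to\infty$ gives
\[
\|x-x'\|\le2K_0\|\Phi(x-x')\| .
\]

\emph{Part (b).} Take $\zeta=\|e\|$. Since $\hat x$ has the least residual among the candidates,
\[
\|\Phi(x-\hat x)\|\le\|e\|+\|y-\Phi x^{(j^*)}\|\le2\|e\|+\|x-x^{(j^*)}\| .
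\]
Part (a) and \eqref{eq:cand} give $\|x-\hat x\|\le2K_0(K_0+2)(2^{-k}X+\|e\|)$.

Finally, $\log(1/\theta)=O(b^3+BL)=O(b^3)$. Therefore
\[
\log K_0=O(b^4L)=O(\Lambda^{29}).
\]
Since $\Lambda\ge2$, this gives the stated form of $K$. The running time is verified in the next subsection.
\end{proof}

\subsection{Running Time and Precision}
The entries of $A$, $E$ and $D$ are rational, have polynomial bit length, and can be computed in polynomial time. The rounding and the exit test in Algorithm \ref{alg:mtr} keep the bit length of every iterate polynomial, whatever the noise.

\textsc{Prune} makes at most $(b+1)^2$ calls to \textsc{Solve} at each node. Each call takes $O(b^2+\log(2+\|\tilde\lambda\|_\infty/\eta))$ rounds, and each round solves two linear programs and one linear system on rounded data. Only the integers $\lh_v$ are passed up the tree, so bit lengths do not compound between nodes. \textsc{Update} solves one linear program and one linear system per bucket, and then performs polynomially many steps of \eqref{eq:iht}. The algorithm thus runs in polynomial time in the bit model, with an exponent independent of $\eps$.

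Taking $\eps$ of order $1/\log n$ gives the following consequence.

\begin{cor}
For $n\ge4$ and every $1\le s\le n$, there is a matrix with at most $2s+s/\log n$ rows and the following property. For every integer $t\ge1$, every $s$-sparse $x$ with $\|x\|\le1$ can be recovered within $2^{-t}$ from its measurements rounded to $t+(\log n)^{O(1)}$ bits each, in time polynomial in $n$ and $t$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eps=1/\lceil\log n\rceil$, $X=1$ and $k=t+1+\lceil\log K\rceil$. The measurements lie in $[-1,1]$. Round each of them within $2^{-t-1}/(K\sqrt m)$.
\end{proof}

\section{Comparison to Previous Algorithms}\label{sec:comparison}
Table \ref{tab} lists guarantees that hold for all $s$-sparse signals with a single matrix of norm at most one. We know of no published polynomial-time scheme of this kind with $(2+\eps)s$ measurements and amplification subexponential in $s$, either when $s$ is a small fixed fraction of $n$ or when $s=n^\alpha$ with $0<\alpha<1$. For fixed $\eps$, our amplification is a constant in the first regime and quasi-polynomial in the second.

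\begin{table}[ht]
\centering
\caption{Uniform guarantees, with $\Lambda=\eps^{-1}\log(2n/s)$ and $n/s$ large.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Measurements & $\log K$ & Time\\ \hline\hline
$\ell_1$, CoSaMP, IHT & $O(s\log(n/s))$ & $O(\log(n/s))$ & polynomial\\
Prony & $2s$ & $\Omega(s\log(n/s))$ & polynomial\\
Gaussian matrix, exhaustive search & $(2+\eps)s$ & $O(\Lambda)$ & $\binom ns n^{O(1)}$\\
MTR & $(2+\eps)s$ & $\Lambda^{O(1)}$ & polynomial\\ \hline
\end{tabular}
\end{table}

The lower bound for Prony's method is a property of its matrix. With $2s$ consecutive Fourier measurements, a finite difference on $2s$ adjacent coordinates is almost annihilated. The Gaussian bound follows from the tail estimates in \cite{CD} and a union bound over supports. Our precision is thus polynomial in the precision that suffices for exhaustive search.

Cai and Zhang \cite{CZ} showed that $\delta_{2s}<1/\sqrt2$ is the sharp restricted isometry condition for $\ell_1$ minimisation. Our matrices are only guaranteed to satisfy $\delta_{2s}\le1-K^{-2}$, which is the range that Pope \cite{Pope} aimed at. Theorem \ref{thm:main} makes no claim about arbitrary matrices in that range.

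Other methods use few measurements by giving up uniformity. Spatial coupling, developed in \cite{KMSSZ} and analysed in \cite{DJM}, uses $s+o(n)$ measurements for signals with a known limiting distribution. SHO-FA \cite{SHOFA} uses $O(s)$ measurements of logarithmic precision. Price and Woodruff \cite{PW} study the trade-off between the number of measurements and the approximation factor. In these upper bounds, the signal is fixed before the matrix is drawn.

Several of our tools are borrowed.
\begin{itemize}
\item Merging local moments along a tree is the basis of the fast multipole method \cite{GR} and of Alpert's multiwavelets \cite{Alpert}.
\item Sending layers at decreasing amplitudes is superposition coding \cite{Cover}.
\item Explaining data by a shortest recurrence is the principle of the Berlekamp--Massey algorithm \cite{Massey}. Lemma \ref{lem:prony} is a quantitative form of classical errors-and-erasures decoding, and declaring unreliable symbols to be erasures goes back to Forney \cite{Forney}.
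\item Spreading symbols evenly over short codes and then correcting the few failures follows Alon, Edmonds and Luby \cite{AEL}. Prony's method is used inside buckets in \cite{GHIKPS}.
\item The savings from a small family of supports are those of model-based compressive sensing \cite{BCDH}. Iterating on a transform of the sparse vector resembles signal space CoSaMP \cite{DNW}.
\end{itemize}
The new step is Proposition \ref{prop:prune}. It reduces arbitrary supports to a small family of patterns, and the telescoping count in its proof preserves the factor $2$.

\section{Conclusion}
We have constructed matrices with $(2+\eps)s$ rows from which all $s$-sparse signals can be recovered in polynomial time, with a loss of $(\eps^{-1}\log(2n/s))^{O(1)}$ bits of precision. We have not tried to optimise the exponent, and we do not propose the algorithm for practical use in its present form.

Three questions remain. The first is whether, for fixed $\eps$, a polynomial-time algorithm can attain the amplification $(n/s)^{O(1/\eps)}$ of exhaustive search. The second is whether the matrix can be constructed deterministically with the same guarantees. The third is whether the slack $\eps s$ can be removed. Balan and Wang \cite{BW} conjectured that among any $2m-1$ vectors of norm at most one in $\R^m$, some $m$ form a matrix with an exponentially small singular value. If this holds, then for $m=2s$ and $n\ge4s$ every decoder has amplification exponential in $s$.

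\end{document}
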